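# Constraints That Nearly Hold for All Parameter Values: Limits of the Tetrad Representation Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The tetrad representation theorem and its extension, trek separation, identify the rank constraints that hold exactly for all parameters of a linear model on a directed acyclic graph. We show that other constraints can be forced to hold almost exactly. For every large $n$ there is a graph on $n$ variables in which, whatever the real coefficients and positive error variances, some tetrad equation without a choke point holds to relative error $\exp(-n^{1/400})$. There is also a graph in which one fixed correlation submatrix is nonsingular whenever all coefficients are nonzero, yet is always within $\exp(-n^{1/400})$ of a singular matrix. The exponent $1/400$ cannot be raised above $1$. By contrast, the absolute value of an individual tetrad difference without a choke point has supremum at least $1/2$, and this is sharp.

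## 1 Introduction

A directed acyclic graph determines a linear model in which each node is a random variable, equal to a linear combination of its parents plus an error. The errors are uncorrelated. A *parameter value* consists of a real coefficient for each edge and a positive variance for each error. We place no other restriction on the parameters.

Shafer, Kogan and Spirtes (1993) call a constraint on the correlations *structural* when it holds for all parameter values, and *accidental* otherwise. Their subject is the tetrad equation on four distinct variables,

$$\rho(I_1,J_1)\rho(I_2,J_2)=\rho(I_1,J_2)\rho(I_2,J_1).$$

Spirtes, Glymour and Scheines (1993) had shown that this equation is structural exactly when the graph has a choke point between $\{I_1,I_2\}$ and $\{J_1,J_2\}$. Shafer, Kogan and Spirtes extended the criterion to all the tetrads between two sets. Sullivant, Talaska and Draisma (2010) extended it to the ranks of arbitrary submatrices.

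To use these theorems with data, one must be able to see that the non-structural constraints fail. Robins et al. (2003) showed that parameters close to an accidental constraint prevent uniformly consistent inference. Zhang and Spirtes (2003) and Kalisch and Bühlmann (2007) therefore assumed lower bounds on the partial correlations that are not structurally zero, a condition known as strong faithfulness. Uhler et al. (2013) proved that this condition can exclude nearly all of a cube of coefficients, and Lin et al. (2014) studied the asymptotics of the excluded volume.

These are the closest results we know, and they concern particular or typical parameters. They leave open whether a graph always has *some* good parameters. In a long directed chain, for example, typical coefficients make the end-to-end correlation exponentially small, but suitable parameters bring it as close to one as we like. So we ask: when the graph does not entail a constraint, can the parameters be chosen to violate it by an amount at least inverse polynomial in the number of variables?

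For one tetrad the answer is yes. Theorem 2.6 of Shafer, Kogan and Spirtes supplies two treks that can intersect in only one way, and we show that this intersection costs at most a factor of two (Theorem 3.1). The answer is no for both directions in which the representation theorem has been generalized.

1. *Sets of tetrads.* There is a graph in which every parameter value makes the two sides of some non-structural tetrad equation agree to relative error $\exp(-n^{1/400})$ (Theorem 3.2). Because the error is relative, this is not an effect of weak correlations.

2. *Higher rank.* There is a graph in which a single, fixed, non-structural rank constraint holds to within $\exp(-n^{1/400})$ for every parameter value (Theorem 3.4). This graph is assembled from the very intersections that Theorem 2.6 permits.

In the second graph, strong faithfulness at any inverse polynomial level fails on the whole parameter space, already for marginal correlations. On the other side, every graph has parameters that give violations of size $\exp(-O(n\log n))$ (Theorem 3.5). The worst case in both problems is therefore $\exp(-n^{\Theta(1)})$. We have not optimized the exponent, and our constants are very large, so the examples say nothing about models of ordinary size.

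Two ingredients come from elsewhere. The wiring in Section 2 is a form of the alternation product of Hesse (2003) and Abboud and Bodwin (2017); see Huang and Pettie (2018) for an exposition. The idea that sums along a rich family of unique paths must fluctuate comes from discrepancy theory, notably Chazelle and Lvov (2001) and Bodwin et al. (2024). Our additional difficulty is that the coefficients have arbitrary sizes and signs, so that paths can cancel.

## 2 Path Sums in a Directed Acyclic Graph

This section involves no random variables of the model, only a graph with numbers on its edges. All paths in it are directed. A graph is *layered* if its nodes have integer levels and each edge raises the level by one. A path is *unique* if no other path has the same first and last nodes. Subpaths of unique paths are unique, and so are the edges of a layered graph.

A *weighting* assigns a real number $w(e)$ to each edge. We write $w(P)$ for the product of the weights on a path $P$. The *path sum* $W(X,Y)$ is the sum of $w(P)$ over all paths from $X$ to $Y$, with $W(X,X)=1$.

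Given a graph $H$ and a nonempty set $\mathcal P$ of unique paths, we call a weighting *$K$-tame* if

- **(T1)** $|w(e)|\ge \exp(-K)$ for every edge $e$;
- **(T2)** $|W(X,Y)|\le \exp(K)$ for all nodes $X$ and $Y$;
- **(T3)** the mean of $\log|w(P)|$ over $P\in\mathcal P$ is at least $-K$.

We will build a graph of size polynomial in $K$ that has no $K$-tame weighting. It consists of many copies of a fixed graph, called a cell. Tameness will force certain parallel paths in almost every cell to have nearly equal absolute weights. Three such paths cannot cancel, and some triple must reinforce. Repeating this through many cells will violate (T2).

We begin with the cell. By the theorem of Ramsey (1930), we can fix $q$ so that every coloring of the five-element subsets of $[q]=\{1,\dots,q\}$ with $2^{10}$ colors is constant on the five-element subsets of some seven-element set. A *port* is a nonempty subset of $[q]$, and $r=2^q-1$ is the number of ports.

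The *cell* has an input node and an output node for each port, and a middle node for each $i\in[q]$. It has an edge from input $a$ to $i$ when $i\in a$, and an edge from $i$ to output $b$ when $i\in b$. If their weights are $x_{ai}$ and $y_{ib}$, the path sum from input $a$ to output $b$ is

$$M(a,b)=\sum_{i\in a\cap b}x_{ai}y_{ib}.$$

A *square* is a quadruple of ports $(a^+,a^-,b^+,b^-)$, not necessarily distinct, such that each of the four sets $a^\pm\cap b^\pm$ has exactly one element. When all weights are nonzero, its *defect* is

$$D=\log\left|\frac{M(a^+,b^+)M(a^-,b^-)}{M(a^+,b^-)M(a^-,b^+)}\right|.$$

Let $\mathcal T$ be the set of pairs of ports $(a,b)$ with $|a\cap b|=3$. For such a pair, put

$$Q(a,b)=\frac{M(a,b)}{x_{ai}y_{ib}},\qquad i=\min(a\cap b).$$

**Lemma 2.1** *There is a constant $\eta>0$ with the following property. If all weights in the cell are nonzero and every square has $|D|\le\eta$, then $\bigl|\log|Q(a,b)|\bigr|\le2$ for all $(a,b)\in\mathcal T$, and*

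$$\sum_{(a,b)\in\mathcal T}\log|Q(a,b)|\ge1.$$

**Proof** Put $\xi_i=\log|x_{[q]i}|$, $\zeta_i=\log|y_{i[q]}|$ and $z_i=\xi_i+\zeta_i$. The squares $(a,[q],\{i\},\{j\})$ and $(\{i\},\{j\},b,[q])$ give

$$\bigl|\log|x_{ai}/x_{aj}|-(\xi_i-\xi_j)\bigr|\le\eta,\qquad \bigl|\log|y_{ib}/y_{jb}|-(\zeta_i-\zeta_j)\bigr|\le\eta \tag{1}$$

for $i,j\in a$ and for $i,j\in b$, respectively. For distinct $i,j,k,l$, it follows that the defect of the square $(\{i,j\},\{k,l\},\{i,k\},\{j,l\})$ is within $4\eta$ of $z_i+z_l-z_j-z_k$. Hence $|z_i+z_l-z_j-z_k|\le5\eta$. Exchanging $k$ and $l$ and averaging gives $|z_i-z_j|\le5\eta$.

By (1), the ratio of any two terms of $M(a,b)$ now has absolute value between $e^{-7\eta}$ and $e^{7\eta}$. So each $Q(a,b)$ is within $\delta=2(e^{7\eta}-1)$ of $-1$, $1$ or $3$.

We show that the last case occurs. Color a five-element port $a$ by the signs of the five numbers $x_{ai}$ and the five numbers $y_{ia}$, listed in increasing order of $i$. Take a seven-element set on which the color is constant. The common sign pattern of the $x$'s has three positions with equal signs, and so does that of the $y$'s.

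Within the seven-element set, choose five-element sets $a$ and $b$ whose intersection is a triple occupying the first set of positions in $a$ and the second in $b$. This is possible because the positions only prescribe how many of the two private elements of each set fall before, between and after the three common elements. The three terms of $M(a,b)$ then have the same sign.

The sum in the lemma is thus at least $\log(3-\delta)+|\mathcal T|\log(1-\delta)$. Since $1<\log3<2$, both claims hold for small $\eta$. □

We call a cell *balanced* if it satisfies the hypothesis of Lemma 2.1. The numbers $r$, $|\mathcal T|$ and $\eta$ are absolute constants.

Next we connect the cells. For a large integer $K$, set

$$m=12|\mathcal T|K+1,\qquad \ell=m^7,\qquad d=\ell^5,\qquad p=\ell r^4d^2+1,\qquad \Gamma=(\mathbb Z/p\mathbb Z)^4.$$

A *direction* is an integer between $1$ and $r^2d$. Divide the directions into $r^2$ *classes* of size $d$, one for each ordered pair of ports. We regard a square $(a^+,a^-,b^+,b^-)$ as the pair of classes $A=(a^+,a^-)$ and $B=(b^+,b^-)$.

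For each $z\in\Gamma$, the graph $H$ has a node $(t,z)$, called a *junction*, for $0\le t\le\ell$, and a cell $C(t,z)$ for $1\le t\le\ell$. For each *stage* $t\in\{1,\dots,\ell\}$, each $z$, and all directions $u$ and $v$, it has these further edges:

- an *in-wire* of direction $u$, from junction $(t-1,z)$ to cell $C(t,z+(u,u^2,0,0))$;
- an *out-wire* of direction $v$, from cell $C(t,z)$ to junction $(t,z+(0,0,v,v^2))$.

Every wire carries a sign, to be chosen in Lemma 2.3. A wire of class $(a^+,a^-)$ and sign $\sigma$ is attached to its cell at the input or output node of the port $a^\sigma$. These signs are part of the description of $H$ and are unrelated to the weights. The graph is layered, has no isolated nodes, and has $O(\ell|\Gamma|d)=O(K^{350})$ nodes and edges.

The *route* $(z,u,v)$ is the sequence of junctions, wires and cells obtained by starting at $(0,z)$ and always taking the in-wire of direction $u$ and the out-wire of direction $v$. At stage $t$, we denote its in-wire, cell and out-wire by $e_t$, $C_t$ and $e_t'$, and the signs of the two wires by $\sigma_t$ and $\tau_t$.

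For classes $A$ and $B$, let $\mathcal R(A,B)$ consist of the $|\Gamma|d^2$ routes with $u\in A$ and $v\in B$. Each in-wire of class $A$ and each out-wire of class $B$ lies on exactly $d$ of these routes. Each cell lies on exactly $d^2$ of them.

**Lemma 2.2**

1. *A path between two junctions of a route uses exactly the wires that the route uses between them.*
2. *Two distinct routes share at most one wire.*

**Proof** Suppose the path covers $h$ stages and its in-wires have directions $u_1,\dots,u_h$. Then $\sum u_t\equiv hu$ and $\sum u_t^2\equiv hu^2$ modulo $p$. All these numbers lie in $[0,p)$, so the congruences are equalities, and $\sum(u_t-u)^2=0$. The same holds for the out-wires. This proves Statement 1.

An in-wire and an out-wire of a route determine $u$ and $v$, and hence $z$. Two in-wires at stages $s<t$ determine $u$ and the residue of $(t-s)v$. Since $0<(t-s)v<p$, they too determine the route. The case of two out-wires is symmetric. □

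The next lemma says that no choice of numbers on the wires can compensate for an interaction between the two signs at a cell.

**Lemma 2.3** *For large $K$, the signs can be chosen so that the following holds for every square $(A,B)$ and every $L>0$. Let $g$ assign a number in $[-L,L]$ to every wire and every cell, and put*

$$f(R)=\sum_{t=1}^{\ell}\bigl(g(e_t)+g(e_t')+g(C_t)\sigma_t\tau_t\bigr).$$

*Then*

$$\operatorname*{mean}_{R\in\mathcal R(A,B)}|f(R)|\ \ge\ \sqrt{\ell/3}\ \operatorname*{mean}_{C}|g(C)|-L.$$

**Proof** Choose the signs independently and uniformly. Fix a square and a function $\chi$ from cells to $\{-1,1\}$. For $R\in\mathcal R(A,B)$, put

$$s_t(R)=\chi(C_t)\sigma_t\tau_t,\qquad S(R)=\sum_t s_t(R),\qquad c(R)=\operatorname{sign}S(R).$$

Since $\ell$ is odd, $c(R)=\pm1$. For a fixed route the $s_t$ are independent uniform signs. Thus $\mathbb E\,c=0$, and $\gamma=\mathbb E(cs_t)$ does not depend on $t$ or $R$. By Hölder's inequality,

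$$\ell\gamma=\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{\ell/3}.$$

Let $N=|\Gamma|d$. The family $\mathcal R(A,B)$ uses $\ell N$ in-wires and $\ell N$ out-wires. For any such wire $e$, let $\phi(e)$ be the mean of $c$ over the $d$ routes of the family through $e$. If $e$ is an in-wire at stage $t$, let $\psi(e)$ be the mean of $cs_t-\gamma$ over the same routes. Put

$$\Phi=\frac1N\Bigl(\sum_{\text{wires}}|\phi(e)|+\sum_{\text{in-wires}}|\psi(e)|\Bigr).$$

Condition on the sign of $e$. By Lemma 2.2, the vectors $(s_1,\dots,s_\ell)$ of the $d$ routes through $e$ are then independent, and each is still uniform. So $\phi(e)$ and $\psi(e)$ have mean zero and variance at most $1/d$. Hence $\mathbb E\Phi\le3\ell/\sqrt d\le1/2$.

Changing one sign affects $d$ routes, and each route changes $3\ell$ terms by at most $2/d$. So $\Phi$ changes by at most $6\ell/N$. We use the bounded differences inequality (McDiarmid 1989): a function of $j$ independent variables that changes by at most $b$ when one variable changes exceeds its mean by $x$ with probability at most $\exp(-2x^2/(jb^2))$. With $j=2\ell N$, it gives

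$$\Pr(\Phi>1)\le\exp\Bigl(-\frac{N}{144\ell^3}\Bigr)=\exp\Bigl(-\frac{\ell^2|\Gamma|}{144}\Bigr).$$

There are at most $r^42^{\ell|\Gamma|}$ choices of the square and of $\chi$. For large $K$, we can therefore fix signs for which $\Phi\le1$ in every case.

Given $g$, choose $\chi$ so that $g(C)=\chi(C)|g(C)|$. Write $C_e$ for the cell entered by an in-wire $e$. Each wire of the family lies on a fraction $1/N$ of its routes, so

$$\operatorname*{mean}_R\,c(R)f(R)=\frac1N\sum_{\text{wires}}g(e)\phi(e)+\frac1N\sum_{\text{in-wires}}|g(C_e)|\bigl(\gamma+\psi(e)\bigr)\ \ge\ \ell\gamma\operatorname*{mean}_C|g(C)|-L\Phi.$$

Since $|f|\ge cf$, the lemma follows. □

**Theorem 2.4** *For every sufficiently large integer $K$, there are a layered graph $H$ and a nonempty set $\mathcal P$ of unique paths for which no weighting is $K$-tame. The graph has $O(K^{350})$ nodes and edges and no isolated nodes, and the paths have $O(K^7)$ nodes.*

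**Proof** Take $H$ as above, with the signs of Lemma 2.3. If $(A,B)$ is a square, a route in $\mathcal R(A,B)$ has exactly one way through each of its cells. By Lemma 2.2 it defines a unique path. Let $\mathcal P$ consist of all these paths. It is the disjoint union of at most $r^4$ families of equal size.

Suppose $w$ is $K$-tame. Edges are unique paths, so $\bigl|\log|w(e)|\bigr|\le K$ for every edge. For $P\in\mathcal P$, condition (T2) gives $\log|w(P)|\le K$, and hence $\bigl|\log|w(P)|\bigr|\le2K-\log|w(P)|$. By (T3), every square therefore satisfies

$$\operatorname*{mean}_{P\in\mathcal R(A,B)}\bigl|\log|w(P)|\bigr|\le3r^4K. \tag{2}$$

First we show that almost all cells are balanced. Fix a square. In each cell we can expand

$$\log|M(a^\sigma,b^\tau)|=\mu_0+\mu_1\sigma+\mu_2\tau+\tfrac14D\sigma\tau,$$

where each of the four coefficients has absolute value at most $2K$. Put $g=\log|w|+\mu_0+\mu_1\sigma$ on an in-wire of sign $\sigma$, put $g=\log|w|+\mu_2\tau$ on an out-wire of sign $\tau$, and put $g=D/4$ on the cell. The function $f$ of Lemma 2.3 is then $\log|w(P)|$, and we may take $L=5K$.

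By that lemma and (2), the mean of $|D|$ over the cells is $O(K/\sqrt\ell)$. Apply Markov's inequality and sum over the squares. For large $K$, the fraction $\theta$ of unbalanced cells satisfies

$$\theta=O(K/\sqrt\ell)=O(m^{-5/2}),\qquad\text{and so}\qquad\theta\le m^{-2}. \tag{3}$$

Now we show that the balanced cells make some path sum too large. Fix $(a,b)\in\mathcal T$ and let $i=\min(a\cap b)$. For ports $a'$ and $b'$ containing $i$, let $F(a',b')$ be the sum of three means:

- the mean of $\log|w|$ over in-wires of class $(a',a')$;
- the mean of $\log|x_{a'i}y_{ib'}|$ over cells;
- the mean of $\log|w|$ over out-wires of class $(b',b')$.

This is a function of $a'$ plus a function of $b'$, so

$$F(a,b)=F(a,\{i\})+F(\{i\},b)-F(\{i\},\{i\}).$$

For each pair on the right, $(a',a',b',b')$ is a square, and $\ell F(a',b')$ is the mean of $\log|w(P)|$ over its family. Thus (2) gives $m|F(a,b)|\le9r^4Km/\ell\le1$ for large $K$.

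Let $\kappa_{ab}(C)$ equal $\log|Q(a,b)|$ if the cell $C$ is balanced, and zero otherwise. Divide the stages into $\ell/m$ blocks of $m$ consecutive stages. Choose a block and a route in $\mathcal R((a,a),(b,b))$ uniformly and independently, and put

$$Y=\sum_{t\text{ in the block}}\Bigl(\log|w(e_t)\,x_{ai}y_{ib}\,w(e_t')|+\kappa_{ab}(C_t)\Bigr),$$

where $x$ and $y$ are the weights in $C_t$. Then

$$\mathbb EY=mF(a,b)+m\operatorname*{mean}_C\kappa_{ab}(C).$$

If the $m$ cells are all balanced, Lemma 2.2 shows that $Y$ is the logarithm of the absolute path sum between the two end junctions of the block. In that case $Y\le K$. By (3), the other case has probability at most $m\theta\le1/m$, and in it $Y\le(4K+2)m$. Hence $\mathbb EY\le5K+2$, and

$$m\operatorname*{mean}_C\kappa_{ab}(C)\le5K+3\le6K.$$

Summing over $\mathcal T$ and using Lemma 2.1, we get $m(1-\theta)\le6|\mathcal T|K$. This is impossible, since $\theta\le1/2$ and $m>12|\mathcal T|K$. □

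## 3 Nearly Vanishing Constraints in Linear Correlation Structures

We return to linear models. Given a parameter value, rescale every variable to have variance one, and use the resulting *standardized* coefficients as the weighting $w$. If $S$ has no parents, the rule of Wright (1934) reduces to

$$\rho(S,X)=W(S,X). \tag{4}$$

This follows by expanding $X$ in terms of the errors.

A *trek* between sets $\mathbf I$ and $\mathbf J$ is a pair of directed paths from a common *source*. One of them, the $\mathbf I$ side, ends in $\mathbf I$, and the other, the $\mathbf J$ side, ends in $\mathbf J$. A *choke point* is a node that lies on the $\mathbf I$ side of all such treks, or on the $\mathbf J$ side of all of them. We use two results of Shafer, Kogan and Spirtes (1993).

- Their Theorem 4.2 says that a tetrad equation on four distinct nodes is structural if and only if there is a choke point between $\{I_1,I_2\}$ and $\{J_1,J_2\}$.
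- Their Theorem 2.6 says that, in the absence of a choke point, one can find treks $\pi$ and $\tau$ between $\mathbf I$ and $\mathbf J$ such that $\tau$ avoids the $\mathbf I$ side of $\pi$ and $\pi$ avoids the $\mathbf J$ side of $\tau$.

We abbreviate the two sides of a tetrad equation to

$$t=\rho(I_1,J_1)\rho(I_2,J_2),\qquad t'=\rho(I_1,J_2)\rho(I_2,J_1).$$

**Theorem 3.1** *If $I_1,I_2,J_1,J_2$ are distinct and there is no choke point between $\{I_1,I_2\}$ and $\{J_1,J_2\}$, then the supremum of $|t-t'|$ over all parameter values is at least $1/2$. For some graphs it equals $1/2$.*

**Proof** Take $\pi$ and $\tau$ as above, and shorten them so that the two sides of each meet only at its source. Their ends are distinct, so after relabeling $\pi$ joins $I_1$ to $J_1$ and $\tau$ joins $I_2$ to $J_2$. Call their sources $S$ and $T$. A common node must lie on the $J_1$ side of $\pi$ and the $I_2$ side of $\tau$, and it cannot be $S$ or $T$. If there are common nodes, let $X$ be the first in a topological order. Its predecessors on the two treks are distinct.

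Give the two trek edges into $X$ the coefficient $1/\sqrt2$. For every other node on the treks, except $S$ and $T$, give one entering trek edge the coefficient $1$. Set all remaining coefficients to zero. Give $S$, $T$ and the nodes off the treks error variance one, and let the other error variances tend to zero.

If the treks are disjoint, then in the limit $I_1=J_1=S$ and $I_2=J_2=T$, so $t-t'$ tends to $1$. Otherwise, in the limit $I_1=S$, $J_2=T$ and $I_2=J_1=(S+T)/\sqrt2$, so $t-t'$ tends to $1/2$.

For sharpness, take the graph formed by $I_1\to X\to J_1$ and $J_2\to X\to I_2$, which has no choke point. Here $t'=0$ and $|t|\le|\rho(I_1,X)\rho(J_2,X)|$. This is at most $1/2$, because $I_1$ and $J_2$ are uncorrelated and so $\rho(I_1,X)^2+\rho(J_2,X)^2\le1$. □

So each non-structural tetrad difference can be made large on its own. The next theorem shows that they cannot always be kept away from zero together. From now on, we write

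$$\varepsilon_n=\exp(-n^{1/400}).$$

**Theorem 3.2** *For every sufficiently large $n$, there is a directed acyclic graph on $n$ nodes, with disjoint sets $\mathbf I$ and $\mathbf J$, that has the following property. For every parameter value, there are two-element sets $\{I_1,I_2\}\subseteq\mathbf I$ and $\{J_1,J_2\}\subseteq\mathbf J$ with no choke point between them such that*

$$|t-t'|\le\varepsilon_n\max(|t|,|t'|).$$

**Proof** Take $H$ from Theorem 2.4 with $K=\lceil2n^{1/400}\rceil$. Add three nodes forming a path $S_0\to Z\to T_0$. For each node $X$ of $H$, add four nodes $S_X,S_X',T_X,T_X'$ and the edges

$$S_X\to X\to T_X,\qquad S_X'\to X\to T_X',\qquad S_X\to Z\to T_X.$$

Let $\mathbf I$ consist of all the $S$ and $S'$ nodes, and $\mathbf J$ of all the $T$ and $T'$ nodes. The graph has $O(K^{350})=o(n)$ nodes, and we add isolated nodes to reach $n$.

Suppose that some parameter value violates the conclusion. Let $X$ and $Y$ be nodes of $H$ with a directed path from $X$ to $Y$, allowing $X=Y$. By (4), $\rho(S_X,T_Y)=U+V$, where

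$$U=w(S_X,X)\,W(X,Y)\,w(Y,T_Y),\qquad V=w(S_X,Z)\,w(Z,T_Y).$$

Consider two choices of $(I_1,I_2,J_1,J_2)$.

- For $(S_X,S_0,T_Y,T_0)$, we have $t=(U+V)\lambda$ and $t'=V\lambda$, where $\lambda=\rho(S_0,T_0)$.
- For $(S_X,S_X',T_Y,T_Y')$, we have $t=(U+V)\lambda'$ and $t'=U\lambda'$, where $\lambda'=\rho(S_X',T_Y')$.

Neither choice has a choke point, because each admits one trek through $H$ and a disjoint one through $Z$. So both satisfy $|t-t'|>\varepsilon_n|t'|$. This gives $|U|>\varepsilon_n|V|$ and $|V|>\varepsilon_n|U|$. Thus $U$ and $V$ are nonzero, and $R(X,Y)=U/V$ has absolute value between $\varepsilon_n$ and $1/\varepsilon_n$.

Put $k(X)=w(X,T_X)/w(Z,T_X)$, which is defined and nonzero by the case $X=Y$. Reweight $H$ by $w'(X,Y)=w(X,Y)k(Y)/k(X)$. Whenever $Y$ can be reached from $X$, the new path sum is

$$W'(X,Y)=W(X,Y)\frac{k(Y)}{k(X)}=\frac{R(X,Y)}{R(X,X)}.$$

Its absolute value lies between $\varepsilon_n^2$ and $\varepsilon_n^{-2}$, and hence between $e^{-K}$ and $e^K$. The edges of $H$ and the members of $\mathcal P$ are unique paths, so $w'$ is $K$-tame. This contradicts Theorem 2.4. □

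In Theorem 3.2, the tetrad that nearly vanishes may depend on the parameters. To obtain one constraint that works for all of them, we use many copies of the five-node graph from the proof of Theorem 3.1.

Draw finitely many horizontal and vertical segments, called *lines*, so that parallel lines are disjoint and no line contains an endpoint of another. Take as nodes all the endpoints and a chosen subset of the intersection points. At the remaining intersection points, the lines pass without meeting. Join consecutive nodes of each line by an edge pointing right or down. We call the result a *grid*.

A grid is acyclic, and each node has at most two parents and two children. Each line is a unique path from its *start*, which has no parents, to its *end*. By (4), the correlation between the start and the end is the product of the standardized coefficients on the line. We call it the *line correlation*.

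**Lemma 3.3** *In a grid, let $\mathbf I$ consist of the horizontal starts and vertical ends, and let $\mathbf J$ consist of the horizontal ends and vertical starts. In a suitable order, the matrix $\rho(\mathbf I,\mathbf J)$ is triangular, and its diagonal entries are the line correlations.*

**Proof** Each line contributes one node to each set. List the vertical lines from right to left, and then the horizontal lines from top to bottom, breaking ties arbitrarily. The end of a vertical line can be reached from the start of a different vertical line only if that line is strictly to its left. The start of a horizontal line can reach the end of a different horizontal line only if that line is strictly lower. Distinct starts are uncorrelated. By (4), all entries below the diagonal vanish. □

**Theorem 3.4** *For every sufficiently large $n$, there is a directed acyclic graph on $n$ nodes, each with at most two parents and two children, and there are disjoint sets $\mathbf I$ and $\mathbf J$ of equal size, such that the following statements hold.*

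1. *The matrix $\rho(\mathbf I,\mathbf J)$ is nonsingular whenever all edge coefficients are nonzero.*
2. *For every parameter value, $\rho(\mathbf I,\mathbf J)$ has an entry of absolute value at most $\varepsilon_n$ whose replacement by zero makes the matrix singular. The two nodes indexing this entry are joined by a directed path.*

*In particular, the least singular value of $\rho(\mathbf I,\mathbf J)$ never exceeds $\varepsilon_n$.*

**Proof** By Lemma 3.3, it suffices to construct a grid with at most $n$ nodes in which some line correlation always has absolute value at most $\varepsilon_n$. We can then add isolated nodes. Take $H$ and $\mathcal P$ from Theorem 2.4 with $K=\lceil16n^{1/400}\rceil$, and put $L=K/16$.

We first describe a square *tile*. It has a row for each node of $H$, arranged from top to bottom in a topological order. It has a column for each edge of $H$, arranged from left to right in the order of the tails. Row $X$ meets column $e$ in a node $[X,e]$, called a *crossing*, exactly when $X$ is an endpoint of $e$. Along row $X$, the edges entering $X$ therefore come before those leaving $X$. Along column $e$, the tail comes before the head.

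A *tap* is a further node on a row or column, at which it meets a very short perpendicular line having no other nodes except its own start and end. Put a tap just before and just after each crossing, on both its row and its column. On each row $X$ put one more tap, the *center* of $X$. It lies after the entering crossings and their taps, and before the leaving crossings and their taps.

Cover the plane with copies of this tile, so that rows and columns continue from one tile to the next. Let $\nu=O(K^7)$ be the largest number of nodes in a member of $\mathcal P$. Our grid is a block of $\nu\times\nu$ tiles, with the starts and ends of the rows and columns on its boundary. It has $O(\nu^2K^{350})=O(K^{364})=o(n)$ nodes. The short lines create no new directed paths between nodes on the rows and columns.

Suppose that, for some parameter value, all line correlations have absolute value at least $e^{-L}$. We will find a tile that carries a $K$-tame weighting of $H$. This contradiction proves the theorem, since $e^{-L}\le\varepsilon_n$.

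We begin with upper bounds. Let $S\to X\to T$ be the short line at a tap $X$. Since $X$ is the only parent of $T$, we have $|w(X,T)|=|\rho(X,T)|\le1$, and so $|w(S,X)|\ge e^{-L}$. For $Y\ne S$, equation (4) gives $\rho(S,Y)=w(S,X)W(X,Y)$. Consequently

$$|W(X,Y)|\le e^L\ \text{ if $X$ is a tap},\qquad |W(X,Y)|\le1\ \text{ if $X$ is a start}. \tag{5}$$

These imply lower bounds. A stretch of a row or column between two taps has absolute weight at least $e^{-2L}$, because by (5) the parts of the line before and after it have absolute weights at most $1$ and $e^L$.

At a crossing there are two *turns*, each leading from the preceding tap on one line to the following tap on the other. The product of their weights equals that of the two straight passages, so its absolute value is at least $e^{-4L}$. Each turn is a unique path from a tap, so its absolute weight is at most $e^L$. Each therefore has absolute weight at least $e^{-5L}$.

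In any tile, an edge $e=(X,Y)$ of $H$ has a *copy*, which runs from the center of $X$ through $[X,e]$ and $[Y,e]$ to the center of $Y$. The weights of these copies define a weighting of $H$. A copy consists of three stretches and two turns, so its absolute weight is at least $e^{-16L}=e^{-K}$. This is (T1).

A directed path between two centers of one tile cannot leave the tile. In particular, it cannot go down from the head crossing of a column, since there is no further crossing on that column in the tile. Such paths are therefore exactly the copies of paths of $H$. So (5) gives (T2) in every tile.

It remains to find a tile that satisfies (T3). Fix $P\in\mathcal P$, with nodes $X_0,\dots,X_h$ and edges $e_1,\dots,e_h$. In the tiling of the whole plane, define a *return path* from each center of $X_h$ as follows. Go right to $[X_h,e_h]$ in the next tile. Then go down to $[X_{h-1},e_h]$ in the next tile, then right to $[X_{h-1},e_{h-1}]$ in the next tile, and so on. On reaching $[X_0,e_1]$, go right to the center of $X_0$ in the next tile.

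On each row $X_i$ and each column $e_i$, the return paths fill exactly the gaps between successive copies of $P$. The copies and the return paths together thus use every edge of these rows and columns once, and they use no other edges.

We claim that every return path is unique. Any directed path with the same ends crosses $h$ horizontal and $h+1$ vertical tile boundaries. Its moves between consecutive crossings of a column are of two kinds. A move within a tile goes from tail to head, and raises the level in $H$ by one. A move across a boundary goes from head to tail, and lowers the level by one.

There are $h$ moves of the second kind, and the total change of level is $-h$. So there are none of the first kind. Read backwards, the moves form a path of $H$ from $X_0$ to $X_h$, which must be $P$. Each move begins to the left of the center of its row and ends to the right of the center of its new row. Each of the $h+1$ horizontal runs must therefore cross at least one vertical boundary, and hence exactly one. This determines the path and proves the claim.

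A return path moves only right and down, so its intersection with our block is a single piece, if it is nonempty. That piece is a unique path of the grid. Exactly $\nu^2$ pieces begin at centers, and the rest begin at starts. By (5), the product of the absolute weights of all the pieces is at most $\exp(\nu^2L)$.

The pieces and the $\nu^2$ copies of $P$ together make up $(2h+1)\nu\le2\nu^2$ lines, each of absolute weight at least $e^{-L}$. Therefore

$$\sum_{\text{tiles}}\log\bigl|w(\text{copy of }P)\bigr|\ \ge\ -2\nu^2L-\nu^2L.$$

Averaging over $P\in\mathcal P$, we find a tile in which the mean in (T3) is at least $-3L\ge-K$. Its weighting is $K$-tame, contrary to Theorem 2.4. □

It matters that Theorem 3.4 bounds the distance to a singular matrix. A small determinant is easy to obtain. With $j$ disjoint copies of the five-node graph, the determinant is at most $2^{-j}$ in absolute value, although the least singular value can stay bounded away from zero.

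A standard argument with integer points shows how much room is left in Theorems 3.2 and 3.4.

**Theorem 3.5** *Consider a directed acyclic graph on $n\ge2$ nodes, and a square matrix $\rho(\mathbf I,\mathbf J)$ whose determinant is not identically zero. There is a parameter value at which the least singular value of this matrix, and the absolute values of all non-structural tetrad differences, are at least $(6n^5)^{-8n}$.*

**Proof** The covariance matrix is $\Sigma=(1-\Lambda)^{-\top}\Omega(1-\Lambda)^{-1}$, where $\Lambda$ holds the coefficients and the diagonal matrix $\Omega$ holds the error variances. Its entries are integer polynomials of degree at most two in each parameter.

Multiply $\det\Sigma(\mathbf I,\mathbf J)$ by all the non-structural tetrad differences of $\Sigma$. The product is a nonzero polynomial of degree at most $4n^4+2n<6n^4$ in each parameter. So it is nonzero at some point whose coordinates are integers between $1$ and $6n^4$. At that point each factor has absolute value at least one.

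Put $B=(6n^5)^2$. Then $\|\Sigma^{-1}\|\le B$ and $\det\Sigma=\det\Omega\le B^n$. Every eigenvalue of $\Sigma$ is at least $1/B$, so the product of any subset of the eigenvalues is at most $B^{2n}$. This bounds every variance. It also bounds the product of all but the least singular value of the submatrix $\Sigma(\mathbf I,\mathbf J)$, so that the least one is at least $B^{-2n}$. Dividing by the standard deviations gives the lower bound $B^{-4n}$ in both cases. □

Hence neither Theorem 3.2 nor Theorem 3.4 remains true if $1/400$ is replaced by a number greater than $1$. We do not know the best exponent.

## 4 Consequences for Statistical Inference

A Gaussian distribution is *$\lambda$-strongly faithful* to a graph if every partial correlation that is not structurally zero exceeds $\lambda$ in absolute value (Zhang and Spirtes 2003, Uhler et al. 2013). Two nodes joined by a directed path have a correlation that is not structurally zero. So Statement 2 of Theorem 3.4 gives the following.

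**Corollary 4.1** *For every sufficiently large $n$, there is a directed acyclic graph on $n$ nodes, each with at most two parents and two children, whose linear Gaussian model contains no $\varepsilon_n$-strongly faithful distribution.*

For these graphs, no choice of prior on the parameters can justify strong faithfulness at an inverse polynomial level. The corollary does not address the weaker, restricted form of the assumption, which involves only adjacent pairs and unshielded triples.

Theorem 3.4 also limits every test of its rank constraint, provided that the observed variables are not extremely close to collinear.

**Corollary 4.2** *Take the graph and the sets of Theorem 3.4, with Gaussian errors and any parameter value. Let $\lambda$ be the least eigenvalue of the correlation matrix $R$ of $\mathbf I\cup\mathbf J$. Consider a test based on $N$ independent observations of these variables, which rejects with probability at most $\alpha$ under every Gaussian distribution satisfying $\det\rho(\mathbf I,\mathbf J)=0$. At the given parameter value, it rejects with probability at most*

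$$\alpha+3\sqrt N\,\varepsilon_n/\lambda.$$

**Proof** We may assume that $\varepsilon_n/\lambda<1/3$. Form $R'$ by replacing the entry given by Theorem 3.4, and its mirror image, by zero. The eigenvalues $\mu_i$ of $R^{-1/2}(R'-R)R^{-1/2}$ satisfy

$$\sum_i\mu_i^2\le2\varepsilon_n^2/\lambda^2<1/4.$$

So $R'$ is a positive definite correlation matrix, and it satisfies the null hypothesis. Keep the means and variances unchanged. The Kullback–Leibler divergence of the new Gaussian distribution from the old is

$$\tfrac12\sum_i\bigl(\mu_i-\log(1+\mu_i)\bigr)\le\tfrac12\sum_i\mu_i^2\le\varepsilon_n^2/\lambda^2.$$

By Pinsker's inequality, the total variation distance between the two laws of the sample is at most $\sqrt N\,\varepsilon_n/\lambda$. □

This rank constraint is not structural, and it is false whenever all the coefficients are nonzero. Yet for large $n$, at every parameter value with $\lambda$ at least inverse polynomial in $n$, no sample of polynomial size allows a valid test to reject it with probability appreciably above its level.
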